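# Competitive Scenario Lifting for Two-Stage Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifting scheme of Georghiou, Tsoukalas and Wiesemann solves two-stage robust linear programs with fixed recourse and a polytopic uncertainty set by exempting more and more extreme points from an affine decision rule. Its iteration bound is the number of extreme points, and a single iteration can take exponential time. We develop a finitely convergent scheme whose conservative bound after $s$ lifting steps is at least as good as the best bound obtainable by lifting any $s$ extreme points. These steps lift at most $ds$ points, where $d-1$ is the number of variables of the affine approximation. On simple polytopes and on 0/1 polytopes, they take time polynomial in $s$ and the input length. On arbitrary polytopes, a weighted variant matches the bound of any set of extreme points in time polynomial in the input length and the effort of listing the neighbours of these points. We exhibit instances on which our scheme stops after two lifting steps while greedy selection needs exponentially many. We also show that, unless $\mathrm P=\mathrm{NP}$, the dependence on the polytope cannot be removed, the factor $d$ cannot be made polylogarithmic, and optimality cannot be proved in time polynomial in the input length and the smallest number of lifted points that closes the gap.

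**Keywords:** robust optimization; two-stage problems; decision rules; competitive analysis; forbidden vertices.

## 1 Introduction

Planning under uncertainty often involves a commitment that is made before the data are known and a correction that is made afterwards. If the plan must withstand every realization of the data, one arrives at the *two-stage robust optimization problem*

$$
\begin{array}{ll}
\text{minimize} & q^\top x\\
\text{subject to} & T(\xi)\,x+Wy(\xi)\ge h(\xi)\qquad\forall \xi\in\Xi\\
& x\in\mathbb R^{n_1},\quad y:\Xi\to\mathbb R^{n_2}.
\end{array}\tag{$\mathcal P$}
$$

Here $\Xi=\{\xi\in\mathbb R^k: F\xi\le g\}$ is a nonempty polytope described by $l$ inequalities, $T$ and $h$ are affine in $\xi$, and the recourse matrix $W\in\mathbb R^{m\times n_2}$ is fixed. We do not assume feasibility, boundedness or relatively complete recourse. Applications are surveyed in [11].

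Problem $\mathcal P$ is NP-hard, and its standard conservative approximation restricts $y$ to an affine function [7]. This restriction is exact if $\Xi$ is a simplex [9], and Leclère [16] characterizes when it is exact for all right-hand sides. Progressive bounds arise from keeping only finitely many realizations of $\xi$ [15]. Both types of bounds can be tightened by partitioning $\Xi$ [8, 19].

Most exact methods either generate scenarios or dual extreme points through nonconvex subproblems [4, 20, 22], or they pass through a finite sequence of linear formulations that may grow very quickly. Examples of the latter are Fourier–Motzkin elimination [23] and the hierarchies of [21] for the closely related disjoint bilinear programs.

Our starting point is the scheme of Georghiou, Tsoukalas and Wiesemann [13]. It *lifts* a set of extreme points of $\Xi$, that is, it gives each of them its own recourse decision, and it serves the other extreme points with one affine rule. Every iteration lifts one further scenario at which a constraint is binding. The main result [13, Theorem 2] states that this process solves $\mathcal P$ in finite time, and its proof bounds the iteration count by the number of extreme points. The result does not say which scenario to choose, and it promises nothing more when a few well-chosen scenarios would suffice.

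The iterations of [13] can also be expensive. They compute a convex hull that may have exponentially many facets after a single lift [2, Proposition 5]. Moreover, their dual bound uses a moment matrix that contains the number of extreme points, which is #P-hard to compute in general [17].

In this paper, we strengthen finite convergence to a guarantee relative to the best scenarios in hindsight. Our contributions are the following.

1. We develop a finitely convergent scheme whose primal bound after $s$ lifting steps is at least as good as that of *every* set of $s$ lifted scenarios. Each step lifts at most $d=n_1+n_2(k+1)+1$ scenarios. The scheme also terminates within $s$ lifting steps if lifting some $s$ scenarios yields an optimal solution with no binding unlifted scenario (Theorem 1).

2. We show that these steps take time polynomial in $s$ and the input length on polytopes of bounded degeneracy and on 0/1 polytopes. On arbitrary polytopes, a weighted variant matches any scenario set in time polynomial in the input length and the effort of listing the neighbours of that set (Theorem 2). Neither facet enumeration nor moment matrices are needed.

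3. We show that lifting the scenario with the greatest immediate improvement can be exponentially slower than our scheme (Example 1). We also prove that three natural strengthenings of our guarantees would imply $\mathrm P=\mathrm{NP}$ (Theorem 3).

To our knowledge, no earlier method for $\mathcal P$ has a guarantee of this kind, but several ingredients have precedents. Postek and den Hertog [19] use dual solutions to find scenarios that a partition must separate. Removing whole infeasible subsystems is a known way to approximate the minimum number of violated inequalities [1], and Clarkson [10] uses a similar counting argument. Our budgets follow Bar-Yehuda and Even [6], and our neighbour search follows Murty [18]. Note that our guarantees are relative: if exponentially many scenarios must be lifted, then our scheme needs exponential time as well. The paper is theoretical and reports no numerical experiments.

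Section 2 derives dual certificates for the primal bounds. Section 3 presents and analyzes the lifting scheme, and Section 4 studies the limits of scenario selection.

**Notation.** We write $V$ for the set of extreme points of $\Xi$ and set $\hat\xi=(1,\xi^\top)^\top$. Two extreme points are *neighbours* if an edge of $\Xi$ joins them. The vector of ones is $\mathbf e$, and $\mathbf e_i$ is the $i$-th unit vector. The name of a problem also denotes its optimal value in $[-\infty,+\infty]$. In statements on runtime, the data are rational and $L$ is their encoding length.

## 2 Certificates for the Primal Bounds

For a *scenario set* $S\subseteq V$, the primal bound of [13] can be written as

$$
\begin{array}{lll}
\text{minimize} & q^\top x\\
\text{subject to} & T(\xi)\,x+W\big(Y\hat\xi+u(\xi)\big)\ge h(\xi)&\forall \xi\in S\\
& T(\xi)\,x+WY\hat\xi\ge h(\xi)&\forall \xi\in V\setminus S\\
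& x\in\mathbb R^{n_1},\ \ Y\in\mathbb R^{n_2\times(k+1)},\ \ u:S\to\mathbb R^{n_2}.
\end{array}\tag{$\overline{\mathcal P}(S)$}
$$

The second group of constraints can equivalently be imposed on the *affine set* $\Xi_A(S)=\operatorname{conv}(V\setminus S)$. For $C\subseteq V$, the *sampling bound* $\mathrm{SB}(C)$ of [15] is problem $\mathcal P$ with $\Xi$ replaced by $C$.

By [13, Propositions 1 and 2], every feasible solution of $\overline{\mathcal P}(S)$ extends to a feasible solution of $\mathcal P$ with the same $x$, and

$$
\mathrm{SB}(C)\;\le\;\mathcal P\;=\;\overline{\mathcal P}(V)\;\le\;\overline{\mathcal P}(S')\;\le\;\overline{\mathcal P}(S)\qquad\text{for all } C\subseteq V,\ S\subseteq S'\subseteq V. \tag{1}
$$

We call $S$ *exact* if $\overline{\mathcal P}(S)=\mathcal P$.

### 2.1 Defects of Dual Solutions

The linear programming dual of $\overline{\mathcal P}(S)$ is

$$
\begin{array}{ll}
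\text{maximize} & \sum_{\xi\in V}h(\xi)^\top\lambda(\xi)\\[2pt]
\text{subject to} & \sum_{\xi\in V}T(\xi)^\top\lambda(\xi)=q\\[2pt]
& \sum_{\xi\in V}W^\top\lambda(\xi)\,\hat\xi^\top=0\\[2pt]
& W^\top\lambda(\xi)=0\qquad\forall\xi\in S\\[2pt]
& \lambda:V\to\mathbb R^m_+.
\end{array}\tag{$\mathcal D(S)$}
$$

The *feasibility variant* of $\overline{\mathcal P}(S)$ replaces $h(\xi)$ with $h(\xi)-\nu\mathbf e$ and minimizes $\nu\ge0$. Its dual $\mathcal D_0(S)$ arises from $\mathcal D(S)$ by setting $q=0$ and adding the constraint $\sum_\xi\mathbf e^\top\lambda(\xi)\le1$. Both problems attain their common optimal value, which is positive exactly when $\overline{\mathcal P}(S)$ is infeasible.

A *certificate* for $S$ is an optimal solution of $\mathcal D(S)$ if $\overline{\mathcal P}(S)$ is finite, and an optimal solution of $\mathcal D_0(S)$ if $\overline{\mathcal P}(S)=+\infty$. If $\overline{\mathcal P}(S)=-\infty$, there is no certificate. The support and the set of *defects* of a certificate are

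$$
\operatorname{supp}\lambda=\{\xi\in V:\lambda(\xi)\ne0\}\qquad\text{and}\qquad B(\lambda)=\{\xi\in V: W^\top\lambda(\xi)\neq0\},
$$

so that $B(\lambda)\subseteq(\operatorname{supp}\lambda)\setminus S$. We call $S$ *conclusive* if none of its certificates has a defect.

The next result compares two scenario sets that need not be nested.

**Proposition 1 (Defects).** *Let $\lambda$ be a certificate for $S'\subseteq V$, and let $S\subseteq V$ be arbitrary.*

*(i) If $B(\lambda)=\emptyset$, then $\mathrm{SB}(\operatorname{supp}\lambda)=\mathcal P=\overline{\mathcal P}(S')$.*

*(ii) If $S\cap B(\lambda)=\emptyset$, then $\overline{\mathcal P}(S')\le\overline{\mathcal P}(S)$.*

*(iii) If $S\cap B(\lambda)=\emptyset$ and $S$ is conclusive, then $B(\lambda)=\emptyset$.*

**Proof of Proposition 1.** For (i), multiply the constraints of $\mathrm{SB}(\operatorname{supp}\lambda)$ by $\lambda$ and add them. The recourse terms vanish. If $\overline{\mathcal P}(S')$ is finite, we obtain $q^\top x\ge\overline{\mathcal P}(S')$. Otherwise we obtain $0\ge\mathcal D_0(S')>0$, so the sampling problem is infeasible. In both cases the claim follows from (1).

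For (ii), note that the scenario set enters the dual problems only through the constraints $W^\top\lambda(\xi)=0$. If $\overline{\mathcal P}(S')$ is finite, then $\lambda$ is therefore feasible in $\mathcal D(S)$, and weak duality gives the claim. Otherwise $\lambda$ is feasible in $\mathcal D_0(S)$ with a positive objective value, and hence $\overline{\mathcal P}(S)=+\infty$.

For (iii), statement (ii) gives $\overline{\mathcal P}(S)\ge\overline{\mathcal P}(S')>-\infty$. Thus $S$ has a certificate $\mu$, and $\mu$ has no defects. By (i) we have $\overline{\mathcal P}(S)=\mathcal P\le\overline{\mathcal P}(S')$, so the two primal bounds agree and the two certificates are of the same type. Each of $\lambda$ and $\mu$ is feasible in the problem that the other one solves, which implies that their objective values are equal. Hence $\lambda$ is a certificate for $S$ and has no defects. $\square$

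**Observation 1 (Conclusive Sets).** *A set $S\subseteq V$ is conclusive in either of the following cases.*

*(i) Some optimal solution of $\overline{\mathcal P}(S)$ satisfies all constraints for $\xi\in V\setminus S$ strictly.*

*(ii) The set $S$ is exact, and $\mathcal D(S)$ has a unique optimal solution.*

**Proof of Observation 1.** In case (i), complementary slackness forces every certificate to vanish on $V\setminus S$. In case (ii), an optimal solution of $\mathcal D(V)$ has no defects and is also optimal in $\mathcal D(S)$. It is therefore the only certificate. $\square$

Case (i) is the situation in which the scheme of [13] runs out of binding scenarios.

### 2.2 Computation of Sparse Certificates

Given $\Xi$, a list $S\subseteq V$ and a vector $c$, the *forbidden-vertices problem* [2] asks for a minimizer of $c^\top\xi$ over $V\setminus S$, or for the assertion that $S=V$.

We use the following form of the ellipsoid method [14, Theorem 6.4.9 and Lemma 6.5.15]. Suppose that the constraints of a linear program have polynomial encoding length, and that an oracle returns a violated constraint whenever one exists. In oracle-polynomial time, one can then either detect infeasibility or unboundedness, or compute optimal primal and dual solutions. The dual solution is supported on polynomially many constraints returned by the oracle.

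**Proposition 2 (Sparse Certificates).** *Let $d=n_1+n_2(k+1)+1$. If $\overline{\mathcal P}(S)>-\infty$, then $S$ has a certificate with $|\operatorname{supp}\lambda|\le d$. Given an oracle for the forbidden-vertices problem for $\Xi$ and $S$, one can solve $\overline{\mathcal P}(S)$ and, unless it is unbounded, compute such a certificate in time polynomial in $L$ and $|S|$.*

**Proof of Proposition 2.** Take any certificate $\lambda$, and restrict the corresponding dual problem to solutions of the form $\theta(\xi)\lambda(\xi)$ with scalars $\theta(\xi)\ge0$, $\xi\in\operatorname{supp}\lambda$. The constraints indexed by $S$ then hold automatically. What remains is a linear program in $\theta\geq 0$ with $n_1+n_2(k+1)$ equations and at most one inequality, and $\theta=\mathbf e$ is optimal for it. A basic optimal solution has at most $d$ nonzero entries and yields the required certificate.

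The constraints of $\overline{\mathcal P}(S)$ and of its feasibility variant have polynomial encoding length because the extreme points of $\Xi$ do. Those indexed by $S$ can be checked directly. For fixed decision variables, the slack of each of the other $m$ rows is affine in $\xi$, so $m$ oracle calls find a violated constraint if there is one. The ellipsoid method thus solves both problems and delivers a certificate of polynomial support. One explicit linear program in $\theta$ then reduces the support to at most $d$ points. $\square$

The oracle is available once we know the set $N(S)$ of points in $V\setminus S$ that have a neighbour in $S$. The same information describes the affine set without facet enumeration. Below, $F_v$ consists of the rows of $F$ that are active at $v\in V$.

**Proposition 3 (Affine Set).** *Let $\emptyset\ne S\subsetneq V$.*

*(i) If some $v\in S$ minimizes $c^\top\xi$ over $\Xi$, then some point of $N(S)$ minimizes $c^\top\xi$ over $V\setminus S$.*

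*(ii) The affine set satisfies*

$$
\Xi_A(S)=\big\{\xi\in\Xi:\ \text{for every } v\in S\text{ there is } p_v\in\operatorname{conv}N(S)\text{ with } F_v\xi\le F_vp_v\big\}.
$$

**Proof of Proposition 3.** For (i), start at any $\xi\in V\setminus S$ and follow improving edges until the optimal face is reached. Then walk to $v$ along edges of that face. The objective never increases on this path, and the point that precedes the first visit to $S$ lies in $N(S)$.

For (ii), let $K_v=\{r:F_vr\le0\}$. The condition for $v$ states that $\xi\in\operatorname{conv}N(S)+K_v$. Recall that $v$ minimizes $c^\top\xi$ over $\Xi$ if and only if $c^\top r\ge0$ for all $r\in K_v$.

Suppose that some $\xi\in V\setminus S$ violates the condition for $v$. By separation, there is $c$ with $c^\top\xi<c^\top(p+r)$ for all $p\in\operatorname{conv}N(S)$ and $r\in K_v$. Since $K_v$ is a cone, $v$ minimizes this linear function over $\Xi$, and the choice $r=0$ contradicts (i). The right-hand side is convex, so it contains $\Xi_A(S)$.

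Conversely, let $\xi$ belong to the right-hand side. Fix any $c$, and let $v\in V$ be a minimizer of the associated linear function over $\Xi$. If $v\notin S$, then $c^\top\xi\ge c^\top v$ with $v\in\Xi_A(S)$. If $v\in S$, then $c^\top\xi\ge c^\top p_v$ with $p_v\in\Xi_A(S)$. Hence no hyperplane strictly separates $\xi$ from $\Xi_A(S)$. $\square$

Statement (i) is the classical argument behind vertex ranking [18]. It solves the forbidden-vertices problem with one linear program and a scan of $N(S)$.

Statement (ii) is an extended formulation with at most $l+|S|(l+|N(S)|+1)$ constraints, which is polynomial in $l$ and $|S|$ for simple polytopes. The general construction of [2, Proposition 6] uses up to $l^{|S|+1}$ inequalities. Dualizing the robust constraints over our formulation turns $\overline{\mathcal P}(S)$ into an explicit linear program of size polynomial in $L$, $|S|$ and $|N(S)|$.

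## 3 Competitive Lifting Scheme

By Proposition 1, every scenario set that beats the current bound contains a defect of the current certificate. We do not know which defect this is, so we invest equally in all of them.

The scheme uses *weights* $w:V\to\{1,2,\dots\}$ that measure the cost of lifting a scenario, and we write $w(S)=\sum_{\xi\in S}w(\xi)$. It proceeds as follows.

1. **Initialization.** Set $t=0$ and $S_0=C=\emptyset$. Every $\xi\in V$ has the initial budget $\beta(\xi)=w(\xi)$, which is stored only once it changes.

2. **Primal Bound.** Solve $\overline{\mathcal P}(S_t)$. If it is unbounded, stop and report that $\mathcal P$ is unbounded. Otherwise, compute a certificate $\lambda_t$ for $S_t$ with $|\operatorname{supp}\lambda_t|\le d$.

3. **Dual Bound.** Add $\operatorname{supp}\lambda_t$ to $C$ and solve $\mathrm{SB}(C)$. If $\mathrm{SB}(C)=\overline{\mathcal P}(S_t)$, stop. Report infeasibility if the common value is $+\infty$, and return the solution of $\overline{\mathcal P}(S_t)$ otherwise.

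4. **Lifting Step.** Subtract $\delta_t=\min\{\beta(\xi):\xi\in B(\lambda_t)\}$ from the budget of every $\xi\in B(\lambda_t)$. Set $S_{t+1}=S_t\cup\{\xi\in B(\lambda_t):\beta(\xi)=0\}$, increase $t$ by one and return to Step 2.

With *unit weights* $w\equiv1$, Step 4 simply lifts all defects. Our main result compares a single run of the scheme with all scenario sets at once.

**Theorem 1 (Competitive Convergence).** *For every instance of $\mathcal P$, all weights $w$ and any choice of the certificates in Step 2, the scheme has the following properties.*

*(i) **Finite Convergence.** It stops after finitely many iterations, and it returns an optimal solution of $\mathcal P$ or correctly reports infeasibility or unboundedness.*

*(ii) **Competitive Bounds.** For every $S\subseteq V$ there is an iteration $t(S)\le w(S)$ with*

$$
\overline{\mathcal P}(S_{t(S)})\le\overline{\mathcal P}(S)\qquad\text{and}\qquad w(S_{t(S)})\le d\cdot w(S).
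$$

*(iii) **Competitive Termination.** If $S$ is conclusive, then the scheme stops in iteration $t(S)$.*

**Proof of Theorem 1.** By (1), we have $\overline{\mathcal P}(S_t)=\mathcal P$ whenever the scheme stops, so its output is correct. If Step 4 is reached, then $B(\lambda_t)\neq\emptyset$, since otherwise Proposition 1(i) would have triggered the test in Step 3. Defects are unlifted, and unlifted scenarios have positive integer budgets. Hence $\delta_t\ge1$ and $S_{t+1}\supsetneq S_t$. As $V$ is finite, (i) follows.

Now fix $S\subseteq V$. Let $t=t(S)$ be the first iteration in which either the scheme stops or $B(\lambda_t)\cap S=\emptyset$. Each iteration $j<t$ lowers the total budget of $S$ by at least $\delta_j$. This total starts at $w(S)$ and never becomes negative, so

$$
t\;\le\;\sum_{j<t}\delta_j\;\le\;w(S).
$$

A scenario is lifted only after its entire budget has been removed. Therefore

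$$
w(S_t)\;\le\;\sum_{j<t}|B(\lambda_j)|\,\delta_j\;\le\;d\cdot w(S).\tag{2}
$$

If the scheme stops in iteration $t$, then $\overline{\mathcal P}(S_t)=\mathcal P\le\overline{\mathcal P}(S)$. Otherwise $B(\lambda_t)$ is nonempty and disjoint from $S$. In that case Proposition 1(ii) yields $\overline{\mathcal P}(S_t)\le\overline{\mathcal P}(S)$, and Proposition 1(iii) shows that $S$ is not conclusive. This proves (ii) and (iii). $\square$

For unit weights, Theorem 1 and the monotonicity in (1) imply that every iteration $s$ of the scheme satisfies

$$
\overline{\mathcal P}(S_s)\;\le\;\min\big\{\overline{\mathcal P}(S): S\subseteq V,\ |S|\le s\big\}\qquad\text{and}\qquad|S_s|\le ds.\tag{3}
$$

In particular, if the smallest exact set has $s^\star$ elements, then the primal bound equals $\mathcal P$ after at most $s^\star$ lifting steps.

We now turn to the runtime. On a degenerate polytope, a defect may have exponentially many neighbours even if the best scenarios have few. The weights protect us against this. Fix any deterministic routine that lists the neighbours of a given extreme point, and let the *neighbour weight* $w(\xi)$ be the number of steps that it takes on $\xi$. These weights need not be known in advance.

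**Theorem 2 (Runtime).** *For every $S\subseteq V$, the time until the scheme stops or completes Step 3 of iteration $t(S)$ satisfies the following bounds.*

*(i) With neighbour weights, it is polynomial in $L$ and $w(S)$ for arbitrary polytopes $\Xi$.*

*(ii) With unit weights, it is polynomial in $L$ and $|S|$ on every class of polytopes with a polynomially solvable forbidden-vertices problem. This includes the 0/1 polytopes and, for fixed $\sigma$, the polytopes with at most $k+\sigma$ active inequalities at each extreme point.*

**Proof of Theorem 2.** For (i), we implement Step 4 by running the routine on all defects in lockstep until at least one run finishes. Unfinished runs are suspended, and they are resumed if their scenario becomes a defect again. The budget of a scenario is then the number of steps that its run has left. By (2), at most $d\,w(S)$ steps are simulated before iteration $t(S)$.

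In every iteration $j\le t(S)$, the neighbours of all lifted scenarios have been listed, and both $|S_j|$ and $|N(S_j)|$ are at most $w(S_j)\le d\,w(S)$. Propositions 2 and 3(i) thus show that Step 2 takes time polynomial in $L$ and $w(S)$. Step 3 solves an explicit linear program over at most $d(j+1)$ scenarios. Since $t(S)\le w(S)$, the claim follows.

For (ii), we have $t(S)\le|S|$ and $|S_j|\le dj$, so Proposition 2 applies directly. The forbidden-vertices problem is polynomially solvable for 0/1 polytopes given by inequalities [2, Theorem 16]. If at most $k+\sigma$ inequalities are active at $v$, then every edge at $v$ lies on a line determined by $k-1$ of them. There are at most $\binom{k+\sigma}{\sigma+1}$ such choices, and a ratio test examines each one. The neighbours can thus be listed in polynomial time, and Proposition 3(i) supplies the oracle. $\square$

Boxes satisfy the last condition with $\sigma=0$, as do irredundantly described full-dimensional simple polytopes. Budget sets $\{\xi\in[0,1]^k:\mathbf e^\top\xi\le\Gamma\}$ and the sets $\{\xi\in[-1,1]^k:|\mathbf e^\top\xi|\le\Gamma\}$ with $\Gamma>0$ satisfy it with $\sigma=1$.

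**Remark 1 (Relation to the Scheme of [13]).** By complementary slackness, every defect is a binding scenario. If Step 4 lifts only one defect with zero budget, we therefore obtain an admissible selection rule for the scheme of [13]. The value $\delta_t$ may then vanish, but (2) still holds, and Theorem 1 remains valid with $t(S)\le d\,w(S)$.

The dual bound of [13] restricts $\lambda$ in $\mathcal D(V)$ to be affine on $V\setminus S$, and it lies between $\mathrm{SB}(S)$ and $\mathcal P$ whenever both are finite. If its moment matrix is available, it can serve as an additional stopping test without affecting Theorem 1. $\square$

**Remark 2 (Discrete Here-and-Now Decisions).** Suppose that the data are rational and that $a$ components of $x$ must be integer. Statements (i) and (ii) of Theorem 1 then hold with $2^ad$ in place of $d$ if we replace the defects as follows.

Let $\gamma=\overline{\mathcal P}(S_t)>-\infty$, and consider these convex sets of pairs $(x,Y)$:

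- the set where $q^\top x<\gamma$;
- for each $\xi\in S_t$, the set where $x$ admits a feasible recourse decision at $\xi$;
- for each $\xi\in V\setminus S_t$, the set where $T(\xi)x+WY\hat\xi\ge h(\xi)$.

They have no common mixed-integer point. By the mixed-integer Helly theorem [3], a finite family of convex sets without a common point in $\mathbb Z^a\times\mathbb R^b$ has a subfamily of at most $2^a(b+1)$ sets with the same property. Here $b+1\le d$. Let $B$ consist of the unlifted scenarios in such a subfamily.

If $S\cap B=\emptyset$, then every feasible solution of $\overline{\mathcal P}(S)$ lies in all scenario-indexed members of the subfamily, so $\overline{\mathcal P}(S)\ge\gamma$. If $B=\emptyset$, the choice $S=V$ shows that we may stop. Otherwise we apply Step 4 to $B$, and the proof of Theorem 1 carries over. We claim no runtime bound for this variant. $\square$

## 4 Limits of Scenario Selection

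All results in this section use one family of instances, which is based on disjunctive programming [5]. Let $\Xi_j=\{\xi:F^j\xi\le g^j\}$, $j=0,\dots,J$, be possibly empty polytopes whose descriptions include $F\xi\le g$, with $\Xi_0=\Xi$. Let $f(\xi)=f_0+f_1^\top\xi$ be nonnegative on $\Xi$. Consider the following instance of $\mathcal P$ with first-stage decision $\tau$ and recourse decisions $\alpha_j(\xi)\in\mathbb R$, $z_j(\xi)\in\mathbb R^k$:

$$
\begin{array}{ll}
\text{minimize}&\tau\\
\text{subject to}&\left.\begin{array}{l}
\tau\ge f_0\,\alpha_0(\xi)+f_1^\top z_0(\xi)\\
\sum_j\alpha_j(\xi)=1,\quad\sum_jz_j(\xi)=\xi\\
F^jz_j(\xi)\le\alpha_j(\xi)\,g^j,\quad\alpha_j(\xi)\ge0\quad\forall j
\end{array}\right\}\ \forall\xi\in\Xi.
\end{array}\tag{4}
$$

By *rule $j$* we mean the affine decision rule with $\alpha_j=1$, $z_j=\xi$ and all other components zero. It is feasible on $\Xi_j$, at cost $f(\xi)$ if $j=0$ and at cost $0$ otherwise.

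**Observation 2 (Disjunctive Instances).** *Problem (4) has the following properties.*

*(i) At $\xi\in V$, every feasible recourse decision satisfies $z_j=\alpha_j\xi$ for all $j$, and $\alpha_j>0$ only if $\xi\in\Xi_j$. Its cost is $\alpha_0f(\xi)$.*

*(ii) If $\Xi=[0,1]^k$, $k\ge2$ and $|S|<2^{k-2}$, then in every feasible solution of $\overline{\mathcal P}(S)$ each $\alpha_j$ is constant on $V\setminus S$.*

**Proof of Observation 2.** If $\alpha_j=0$, then $Fz_j\le0$, and hence $z_j=0$ because $\Xi$ is nonempty and bounded. If $\alpha_j>0$, then $z_j/\alpha_j\in\Xi_j\subseteq\Xi$. The extreme point $\xi$ is a convex combination of these points, so all of them equal $\xi$. This proves (i).

For (ii), let $\alpha_j$ and $z_j$ be the affine rules used on $V\setminus S$, and fix two coordinates $i\ne i'$. The cube has $2^{k-2}$ disjoint square faces on which only $\xi_i$ and $\xi_{i'}$ vary, and one of them avoids $S$. By (i), the function $\alpha_j(\xi)\xi_i-z_{j,i}(\xi)$ vanishes at its four corners. The mixed second difference of this function over the square equals the slope of $\alpha_j$ in coordinate $i'$. Hence all slopes of $\alpha_j$ vanish. $\square$

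### 4.1 Comparison with Greedy Selection

In [13], the scenario with the greatest immediate improvement is described as the ideal choice. The next example shows that this choice can be exponentially worse than ours, without any ties being involved.

**Example 1 (Greedy Selection).** For $k\ge3$, consider (4) with the additional constraint $\tau\ge1$ and with

$$
\Xi=[0,1]^k,\qquad J=1,\qquad \Xi_1=\{\xi\in\Xi:\xi_2+\dots+\xi_k\ge1\},\qquad f(\xi)=\sum_{i=1}^k2^{i-1}\xi_i .
$$

The only extreme points outside $\Xi_1$ are $0$ and $\mathbf e_1$, where $f\le1$. Rule 1 thus shows that $\mathcal P=\overline{\mathcal P}(\{0,\mathbf e_1\})=1$. Because of the constraint $\tau\ge1$, every sampling bound with $C\ne\emptyset$ equals $1$. By Theorem 1, our scheme with unit weights stops after at most two lifting steps, which lift $O(k^2)$ scenarios.

The dual bound of [13] also equals $1$ for every scenario set, as a constant multiplier on $\tau\ge1$ shows. Hence only the primal bound can improve. Suppose that $|S|<2^{k-2}$ and $\{0,\mathbf e_1\}\not\subseteq S$. Observation 2 gives $\alpha_1=0$ on all of $V\setminus S$. Since every lifted scenario can be served at cost at most $1$, we obtain

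$$
\overline{\mathcal P}(S)=\max\{f(\xi):\xi\in V\setminus S\}.
$$

On $V$, the function $f$ takes each of the values $0,1,\dots,2^k-1$ once. In each of the first $2^{k-2}-1$ greedy iterations, the only improving scenario is therefore the unlifted maximizer of $f$. After these iterations, the primal bound is still $3\cdot2^{k-2}$. $\square$

### 4.2 Hardness Results

Our guarantees have three restrictions. The runtime depends on the polytope, the number of lifts carries the factor $d$, and fast termination is guaranteed only relative to conclusive sets. We now show that none of them can simply be dropped.

For the second restriction, we use a result of Dinur and Safra [12]. Given a monotone AND–OR–AND formula of size $n$, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within the factor $2^{(\log n)^{1-\epsilon}}$, for every fixed $\epsilon\in(0,1)$.

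**Theorem 3 (Limits).**

*(i) **Uncertainty Sets.** Let $\mathcal U$ be a class of rational polytopes. Consider the task of finding a feasible first-stage decision of cost at most $\min_{|S|\le s}\overline{\mathcal P}(S)$, given $s$ and an instance with $\Xi\in\mathcal U$ for which both this minimum and $\mathcal P$ are finite. The task is solvable in time polynomial in $L$ and $s$ if and only if the forbidden-vertices problem is polynomially solvable on $\mathcal U$. For the class of all polytopes, this would imply $\mathrm P=\mathrm{NP}$.*

*(ii) **Number of Lifts.** For every fixed $\epsilon\in(0,1)$, it is NP-hard to find an exact scenario set whose size is within the factor $2^{(\log L)^{1-\epsilon}}$ of the minimum. This holds even if $\Xi=[0,1]^k$ and the minimum is at most $k$.*

*(iii) **Termination.** Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the optimal value of $\mathcal P$ in time polynomial in $L$ and $\min\{|S|:\mathrm{SB}(S)=\overline{\mathcal P}(S)\}$, even if $\Xi=[0,1]^k$.*

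**Proof of Theorem 3.** In (i), sufficiency follows from (3) and Proposition 2 by performing at most $s$ lifting steps. For necessity, let $\Xi\in\mathcal U$, a list $X=\{v_1,\dots,v_J\}\subseteq V$ and a vector $c$ be given. Use (4) with $\Xi_j=\{v_j\}$ for $j\geq 1$ and $f(\xi)=f_0-c^\top\xi$, where $f_0$ is chosen so that $f>0$ on $\Xi$. Observation 2(i) and rule 0 give

$$
\mathcal P=\overline{\mathcal P}(X)=\max\{f(\xi):\xi\in V\setminus X\},
$$

where the value is $0$ exactly when $X=V$. Solving the task with $s=J$ thus yields the optimal value of the forbidden-vertices problem.

To obtain a minimizer, perturb $c$ lexicographically so that the minimizer is unique. Its coordinates are then the difference quotients of the optimal value under sufficiently small changes of the entries of $c$. Perturbations of polynomial encoding length suffice because the extreme points have polynomial encoding length. The last claim of (i) holds because the general forbidden-vertices problem is NP-hard [2, Theorem 11].

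For (ii), take a formula $\bigwedge_r\bigvee_j\bigwedge_{p\in X_{rj}}\pi_p$ in the variables $\pi_1,\dots,\pi_k$, where $k\ge4$ and every disjunction is nonempty. The inequality $\sum_{i\ne p}\xi_i\ge\xi_p$ cuts off $\mathbf e_p$ and no other extreme point of $\Xi=[0,1]^k$. Let $\Xi_{rj}$ be the cube intersected with these inequalities for $p\in X_{rj}$.

For each $r$, create a separate copy of the second stage of (4) with $f\equiv1$. Apart from $\Xi_0$, its polytopes are the sets $\Xi_{rj}$ and the singletons $\{\mathbf e_1\},\dots,\{\mathbf e_k\}$. All copies share $\tau$. In each copy, every extreme point can be served at cost $0$, so $\mathcal P=0$.

Associate with $S\subseteq V$ the assignment in which $\pi_p$ is true if and only if $\mathbf e_p\in S$. If this assignment satisfies the formula, then each copy has a polytope $\Xi_{rj}\supseteq V\setminus S$. The corresponding rules show that $S$ is exact.

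Conversely, let $S$ be exact with $|S|<2^{k-2}$. By Observation 2, each copy has a polytope of cost $0$ that contains all of $V\setminus S$. It cannot be a singleton, so it is some $\Xi_{rj}$, and $\mathbf e_p\in S$ for all $p\in X_{rj}$. The assignment of $S$ thus satisfies the formula. If instead $|S|\ge2^{k-2}\ge k$, we use the all-true assignment.

Hence every exact set $S$ yields a satisfying assignment with at most $|S|$ true variables, and the two minima agree. Since $L$ is polynomial in the formula size $n$, we have $2^{(\log L)^{1-\epsilon}}\le2^{(\log n)^{1-\epsilon/2}}$ for large $n$, and (ii) follows from [12].

For (iii), consider the subset sum problem, which asks whether $a^\top\xi=b$ has a solution $\xi\in\{0,1\}^k$ for given integer data. Use (4) with $\Xi=[0,1]^k$, $f\equiv1$ and

$$
\Xi_1=\{\xi\in\Xi:a^\top\xi\le b-1\},\qquad\Xi_2=\{\xi\in\Xi:a^\top\xi\ge b+1\}.
$$

If there is no solution, then $\mathcal P=0$. If $\xi^\star$ is a solution, then Observation 2(i) and rule 0 give $\mathrm{SB}(\{\xi^\star\})=\mathcal P=\overline{\mathcal P}(\{\xi^\star\})=1$, so the parameter in (iii) is at most $1$. We could therefore decide subset sum by running the presumed algorithm for the polynomial time that corresponds to the parameter value $1$, and answering yes exactly if it stops with the value $1$. $\square$
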